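# When Does the SIMEX Curve Determine the Coefficient in Modal Regression with Measurement Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation extrapolation (SIMEX) estimates the limit of a naive estimator at added noise levels $\lambda\ge0$ and infers the true parameter from this curve. For linear modal regression with normal measurement error, we ask whether the curve contains that information. Under regularity conditions, it determines the coefficient among models with $E\exp(c|X|^\gamma)<\infty$ if and only if $\gamma\ge2$. For $\gamma\ge 2$ this holds even when no continuous extrapolation function exists. For each $\gamma<2$, the curve can equal the classical rational extrapolant at every $\lambda\ge0$ while the true slope exceeds the extrapolated value by any prescribed factor.

## 1. Introduction

Modal regression describes the most likely response given the predictors. It was introduced for linear models by Lee (1989), and the usual kernel estimator is due to Kemp and Santos Silva (2012) and Yao and Li (2014). For predictors measured with error, Zhou and Huang (2016) use deconvolution, Li and Huang (2019) correct the score or the kernel, and Liu and Huang (2024) correct a parametric likelihood. The last paper also questions whether removing the bias from a naive modal fit is a sensible strategy. Shi, Zhang, Yu and Song (2019) follow that strategy, using the SIMEX method of Cook and Stefanski (1994), and derive the limiting distribution of the resulting estimator.

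The usual theory of SIMEX assumes that the naive limit $\theta(\lambda)$ has a known parametric form down to $\lambda=-1$, the error-free level. This is so in Carroll et al. (1996), Shi et al. (2019) and Spicker, Wallace and Yi (2023). Stefanski and Cook (1995) justify the passage to $-1$ for estimators that are entire functions of the data, which the modal estimator is not. Simulation reaches only $\lambda\ge0$, so the SIMEX plot cannot check the assumption on $[-1,0)$. For least squares this is harmless, because the curve is rational whenever second moments exist. Shi et al. find the same rational curve in modal regression when all variables are normal.

In this paper we suppose that the whole curve on $[0,\infty)$ is known exactly, and ask whether it determines the modal coefficient. The answer depends on the tails of the predictor, and the normal distribution lies on the boundary. We know of no earlier result of this kind for SIMEX. Finitely many values of an arbitrary smooth curve do not determine another value, as Kumar (2026) records for zero-noise extrapolation in quantum computing. Here the curves must come from unimodal regression models and agree on a half-line. The closest analogue is the determination of a distribution by infinitely many projections (Bélisle, Massé and Ransford, 1997). Exponential tails suffice for that problem, but not for ours.

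Several tools are borrowed. The positive result follows an analytic solution set through its turning points, as in Dancer (1973), and uses a parity theorem of Sullivan (1971). The counterexample combines the method of images for linear boundaries (see Lerche, 1986) with a Gevrey series like that in Tychonoff's (1935) example for the heat equation.

The paper is organized as follows. Section 2 defines the model and its SIMEX curve. Section 3 states the results, and Section 4 gives a numerical example in which the curve jumps. The theorems are proved in the Appendix.

Throughout, $\phi_s$ is the $N(0,s)$ density, $\phi=\phi_1$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2. Modal Regression and Its SIMEX Curve

Consider the model
$$Y=\theta_0^TX+\varepsilon,\qquad W=X+U,\tag{2.1}$$
where $X\in\mathbb R^p$ is unobserved, $U\sim N_p(0,\Sigma_u)$ is independent of $(X,\varepsilon)$, and $\Sigma_u$ is known and positive definite. The conditional density $g(\cdot|x)$ of $\varepsilon$ given $X=x$ has its mode at zero. Write $f(x,y)$ for the density of $(X,Y)$, with marginals $f_X$ and $f_Y$. The law of $(W,Y)$ determines $f$ by deconvolution. Any loss of identification below is therefore caused by reducing that law to the SIMEX curve.

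For $\lambda\ge0$ and $b=1,\dots,B$, SIMEX generates $W_{ib}(\lambda)=W_i+\sqrt\lambda V_{ib}$ with independent $V_{ib}\sim N_p(0,\Sigma_u)$. It maximizes
$$\frac1{nh}\sum_{i=1}^n\phi\left(\frac{Y_i-\theta^TW_{ib}(\lambda)}h\right)\tag{2.2}$$
and averages the $B$ maximizers to obtain $\hat\theta(\lambda)$. The values on a grid $\lambda_1,\dots,\lambda_M$ are then extrapolated to $-1$.

The population criterion is the density of the residual at zero,
$$Q(\theta,\lambda)=\int Ef\big(x,\theta^T(x+\sqrt{1+\lambda}\,U)\big)\,dx,\qquad\lambda\ge-1.\tag{2.3}$$
A *stationary point* is a solution of $\nabla_\theta Q(\theta,\lambda)=0$. The *SIMEX curve* assigns to each $\lambda\ge0$ the set of maximizers of $Q(\cdot,\lambda)$, written $\theta(\lambda)$ when it is a single point.

Under condition C1 below, the mean of (2.2) is $Q+O(h)$ uniformly in $\theta$. Its deviation from the mean is uniformly $O_p(n^{-1/2}h^{-1})$, because $\phi$ has bounded variation (Nolan and Pollard, 1987). Also $Q\to0$ as $|\theta|\to\infty$. Hence, for fixed $B$, $h\to0$ and $nh^2\to\infty$, the estimate $\hat\theta(\lambda)$ converges in probability to $\theta(\lambda)$ whenever the maximizer is unique.

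By the *normal model* with slope $\theta_1$ we mean the case $p=1$ in which $X\sim N(0,\sigma_x^2)$ and $\varepsilon$ is normal and independent of $X$. This is the example of Shi et al. (2019). Its only stationary point is
$$\theta(\lambda)=\frac{\theta_1\sigma_x^2}{\sigma_x^2+(1+\lambda)\sigma_u^2}.\tag{2.4}$$

## 3. Identification Results for the SIMEX Curve

We use the following conditions.

**C1.** The density $f$ is smooth, $f$ and all its derivatives decrease faster than any power, and $f_X(0)>0$.

**C2.** Whenever $f_X(x)>0$, we have $ug'(u|x)<0$ for all $u\ne0$.

**C3.** For every $\lambda$ in some nonempty open interval $J\subset(0,\infty)$, there is exactly one stationary point.

**C4($\gamma$).** $E\exp(c|X|^\gamma)<\infty$ for some $c>0$.

Condition C2 is strict unimodality, and it allows skewed, heteroscedastic errors. Condition C3 concerns only levels that can be simulated. By Lemma 2, it holds automatically if $f_Y$ is unimodal about zero with $f_Y''(0)<0$.

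We first show that, for a sub-Gaussian predictor, an analytic extrapolant that fits the curve exactly must end at the true value.

**Theorem 1.** *Assume C1, C2 and C4(2). Let $G$ be continuous on $[-1,\bar\lambda)$ and real analytic on $(-1,\bar\lambda)$. If $G(\lambda)$ is stationary for all $\lambda$ in some open subinterval, then it is stationary for all $\lambda\in[-1,\bar\lambda)$, and $G(-1)=\theta_0$.*

Such a $G$ need not exist, as Section 4 shows. The next theorem says that the curve determines the coefficient regardless.

**Theorem 2.** *Let two models with the same $\Sigma_u$ satisfy C1, C2 and C4(2). Suppose that the first satisfies C3 and that their SIMEX curves agree on $J$. Then their coefficients are equal.*

Both theorems fail when the exponent 2 is lowered.

**Theorem 3.** *Let $p=1$, $0<\gamma<2$, $\sigma_x,\sigma_u>0$ and $0<\theta_1<\theta_0$. There is a model with slope $\theta_0$ that satisfies C1, C2, C3 and C4($\gamma$) and has the following properties.*

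1. *For every $\lambda\ge0$, the only stationary point is (2.4). It is the global maximizer, and $\partial^2Q/\partial\theta^2<0$ there.*
2. *$g''(0|x)<0$ for all $x$, and $g^{(k)}(u|x)$ is bounded in $(u,x)$ for $k=0,1,2,3$.*

Here $\sigma_x^2$ is the predictor variance of the normal model being imitated.

Every function of $\hat\theta(\lambda_1),\dots,\hat\theta(\lambda_M)$ that is continuous at their limits has the same probability limit in the two models. For example, interpolate three grid points by $a+b/(d+\lambda)$. The fitted curve converges to the true curve at every $\lambda\ge0$, yet the SIMEX estimator converges to $\theta_1$. The curvature of the criterion and the uniqueness of its stationary point give no warning. This does not contradict Shi et al. (2019), whose assumption on the extrapolant includes $\lambda=-1$. It shows that this part of the assumption does not follow from an exact fit at all other simulated levels.

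Combining Theorems 2 and 3 gives the threshold in every dimension.

**Theorem 4.** *Fix $p\ge1$, $\Sigma_u$ and $\gamma>0$. Within the class of models satisfying C1, C2, C3 and C4($\gamma$), the SIMEX curve determines $\theta_0$ if and only if $\gamma\ge2$.*

These are identification results, and they give no rates. The errors constructed for Theorem 3 depend on $X$ and have densities that are nearly flat near the mode. We have not determined whether a counterexample with independent errors exists, or whether C3 can be removed from Theorem 2. The absence of an intercept in (2.1) is used in Theorem 2 only to keep the stationary points bounded. With an intercept, the same proof applies if they are assumed bounded over bounded sets of $\lambda\ge-1$.

## 4. Numerical Example

Let $Y=X+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X\sim\frac12N(0,1)+\frac12N(0,400)$. Take $\sigma_u^2=16$, about 8% of the variance of $X$. Conditions C1, C2 and C4(2) hold. So does C3, because $f_Y$ is a mixture of centered normal densities.

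With $t=16(1+\lambda)$, the criterion is proportional to
$$q_t(\theta)=\{1+(1-\theta)^2+t\theta^2\}^{-1/2}+\{1+400(1-\theta)^2+t\theta^2\}^{-1/2}.$$
Three facts can be checked by hand.

(a) *For $t\ge16$, every maximizer is below $1/2$.* Indeed, for $\theta\ge1/2$ we have $q_t(\theta)\le5^{-1/2}+16^{-1/2}<2^{-1/2}<q_t(0)$.

(b) *For $t\le3$, the point $0.9$ is not stationary.* Here
$$q_t'(0.9)=\frac{0.1-0.9t}{(1.01+0.81t)^{3/2}}+\frac{40-0.9t}{(5+0.81t)^{3/2}}>-\frac{10}9+1.8>0.$$

(c) *For $t\ge3$, the point $1/2$ is not stationary.* Here
$$\tfrac14q_t'(\tfrac12)=\frac{400-t}{(404+t)^{3/2}}-\frac{t-1}{(5+t)^{3/2}}.$$
This is negative for $t>400$. On $[3,400]$ the first fraction is below $0.0484$. The second increases and then decreases, and it exceeds $0.0489$ at both endpoints.

A continuous choice of stationary points, indexed by $t$, starts from $1$ at $t=0$. By (b) it stays above $0.9$ until $t=3$, and by (c) it stays above $1/2$ afterwards. By (a) it never meets the SIMEX curve. Thus the maximizer jumps in the unobserved range of $\lambda$, and following a local maximizer does not repair the jump.

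By Theorem 1, no function that is continuous at $-1$ and analytic to its right matches this curve on any interval. Nevertheless, by Theorem 2, every sub-Gaussian model satisfying C1 and C2 with this SIMEX curve has slope 1.

## 5. Appendix

After a linear change of $X$, the total measurement error has covariance $tI$, where $t$ is a positive multiple of $1+\lambda$. Write $Q_t(\theta)$ for the criterion. If $\hat f$ is the characteristic function of $(X,Y)$, then
$$Q_t(\theta)=\frac1{2\pi}\int\hat f(-\eta\theta,\eta)\,e^{-t|\theta|^2\eta^2/2}\,d\eta.\tag{5.1}$$
Under C1 this is smooth on $\mathbb R^p\times[0,\infty)$.

**Lemma 1.** *Assume C1 and C2.*

*(a) The only stationary point of $Q_0$ is $\theta_0$.*

*(b) If $\theta_0\ne0$, then $0$ is never stationary. If $\theta_0=0$, it is the only stationary point for every $t$.*

*(c) For $t$ in a bounded set, the stationary points are bounded and $Q_t(\theta)\to0$ uniformly as $|\theta|\to\infty$.*

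*(d) Under C4(2), $Q$ is real analytic on $\mathcal O=\{(\theta,t):\theta\ne0,\ t>0\}$.*

*Proof.* (a) For $\theta\ne\theta_0$, C2 gives
$$(\theta-\theta_0)^T\nabla Q_0(\theta)=\int(\theta-\theta_0)^Tx\;\partial_yf(x,\theta^Tx)\,dx<0.$$
At $\theta_0$ the gradient vanishes, since $\partial_yf(x,\theta_0^Tx)=0$.

(b) By (5.1), $\nabla Q_t(0)$ does not depend on $t$, so (a) decides whether $0$ is stationary. If $\theta_0=0$, then differentiating (2.3) and using C2 gives $\theta^T\nabla Q_t(\theta)<0$ for $\theta\ne0$.

(c) For a unit vector $e$ and $b>0$, we have $Q_t(e/b)=b\Psi(e,b,t)$, where
$$\Psi(e,b,t)=\frac1{2\pi}\int\hat f(-\eta e,b\eta)e^{-t\eta^2/2}d\eta$$
is smooth up to $b=0$ and $t=0$. The value $\Psi(e,0,t)$ is the density at zero of $e^TX$ plus independent $N(0,t)$ noise. It is positive because $f_X(0)>0$. By compactness, $\partial_b(b\Psi)>0$ for small $b$, uniformly in $e$ and bounded $t$.

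(d) We have $Q_t(\theta)=H(\theta,t|\theta|^2)$, where $H(\theta,s)=E\phi_s(Y-\theta^TX)$. If $1/s=a+id$ with $|d|\le a$, then $\operatorname{Re}(r^2/s)\ge-2a(\operatorname{Im}r)^2$ for every complex $r$. Hence, for complex $\theta$,
$$|\phi_s(Y-\theta^TX)|\le|2\pi s|^{-1/2}\exp\big(a|\operatorname{Im}\theta|^2|X|^2\big).$$
By C4(2) this is integrable when $|\operatorname{Im}\theta|$ is small. So $H$ is holomorphic near each real point with $s>0$. ∎

For large $t$, put
$$P(\xi,\epsilon)=Q_{1/\epsilon^2}(\epsilon\xi)=\frac1{2\pi}\int\hat f(-\epsilon\eta\xi,\eta)e^{-|\xi|^2\eta^2/2}d\eta.$$
This extends smoothly to $\epsilon=0$.

We shall use an elementary stability property. Suppose that a function on a closed ball has exactly one stationary point, which is interior and has negative definite Hessian. Then so does every function close enough to it in $C^2$, and the required closeness is uniform over compact families of such functions.

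**Lemma 2.** *Assume C1. For $\epsilon$ in a bounded set, $P(\cdot,\epsilon)$ has negative radial derivative outside a fixed ball. If $yf_Y'(y)\le0$ for all $y$ and $f_Y''(0)<0$, then $0$ is the only stationary point of $P(\cdot,0)$, its Hessian is negative definite, and C3 holds.*

*Proof.* For a unit vector $e$, $P(e/b,\epsilon)=bE\phi(bY-\epsilon e^TX)$. Its $b$-derivative tends to $E\phi(\epsilon e^TX)>0$ uniformly as $b\to0$, which proves the first claim.

Next, $P(\xi,0)=\int f_Y(|\xi|u)\phi(u)du$ has negative radial derivative for $\xi\ne0$, and its Hessian at zero is $f_Y''(0)I$. By stability, $P(\cdot,\epsilon)$ has exactly one stationary point for all small $\epsilon$. ∎

### The proof of Theorem 1

Regard $G$ as a function of $t$. If $\theta_0=0$, then $G$ vanishes on an interval by Lemma 1(b), and hence everywhere.

Otherwise, take a maximal open interval on which $\nabla Q_t(G(t))=0$. Suppose that one of its endpoints, $t'$, is interior to the domain of $G$. Then $G(t')$ is stationary by continuity, so $G(t')\ne0$. By Lemma 1(d), $\nabla Q_t(G(t))$ is analytic near $t'$ and therefore vanishes near $t'$. This contradicts maximality. Letting $t\to0$ and using Lemma 1(a) finishes the proof. ∎

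### The proof of Theorem 2

We use two published results.

- A compact semianalytic set is homeomorphic to a finite simplicial complex (Łojasiewicz, 1964).
- Near each of its points, a real analytic set is homeomorphic to a cone over a polyhedron of even Euler characteristic (Sullivan, 1971).

The polyhedron in the second result is the *link* of the point. Its Euler characteristic is determined by local homology, so it is a topological invariant.

We also need the fact that a finite complex cannot have exactly one point whose link has odd Euler characteristic. For a simplex $\sigma$, let $n(\sigma)$ count the simplices that properly contain it. The link of an interior point of $\sigma$ is the join of $\partial\sigma$ with the link of $\sigma$. This join has $(2^{\dim\sigma+1}-1)(n(\sigma)+1)-1$ simplices, so its Euler characteristic has the parity of $n(\sigma)$. A single exceptional point would thus make exactly one $n(\sigma)$ odd. But
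$$\sum_\sigma n(\sigma)=\sum_\sigma(2^{\dim\sigma+1}-2)$$
is even.

Now mark the second model with a tilde, and regard $J$ as an interval of $t$. If $\theta_0=0$, the common curve is zero on $J$, and Lemma 1(b) gives $\tilde\theta_0=0$. So assume $\theta_0\ne0$, and put
$$Z=\{(\theta,t):t>0,\ \nabla Q_t(\theta)=\nabla\tilde Q_t(\theta)=0\}.$$
By Lemma 1, $Z$ is a real analytic subset of $\mathcal O$, and its part over any compact interval of $t>0$ is compact. Over $J$ it is the graph of the common SIMEX curve. This curve is continuous, because it is locally bounded and has a closed graph.

Fix $t_*\in J$, and suppose that $Z$ has no point at some level $t_1\in(0,t_*)$. Consider the compact semianalytic set $Z\cap\{t_1\le t\le t_*\}$. Its unique point at level $t_*$ is the end of an arc, so its link is one point. Near every other point the set coincides with $Z$, so the link has even Euler characteristic. This is impossible.

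Hence $Z$ has a point at every level in $(0,t_*)$. These points are bounded by Lemma 1(c). Letting $t\to0$ along a subsequence gives a common stationary point of $Q_0$ and $\tilde Q_0$. By Lemma 1(a), it equals both $\theta_0$ and $\tilde\theta_0$. ∎

### The proof of Theorem 3

We may assume $1<\gamma<2$. Rescale $X$ and $Y$ so that $\sigma_x=\theta_1=1<\theta_0$. The required curve is then $\theta=1/(1+t)$ for $t\ge t_0$, where $t_0>0$ is the rescaled error variance.

Let $\mathcal S_\gamma$ consist of the smooth functions on $\mathbb R$ or $\mathbb R^2$ for which each derivative, including that of order zero, is $O(e^{-c|\cdot|^\gamma})$ for some $c>0$. On the plane, "even" and "odd" refer to reflection through the origin unless a variable is named.

Put $v=y-x$ and $\tau=1-1/\theta_0\in(0,1)$, so that $y-\theta_0x=\theta_0(v-\tau y)$. We construct $f$ through its derivative,
$$\partial_yf(x,y)=A(y-x,y).$$
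Condition C2 asks that $A$ have the sign of $\tau y-v$. Differentiating $Q_t(\theta)=\iint f(x,\theta\eta)\phi_t(\eta-x)\,dx\,d\eta$ gives
$$Q_t'(\theta)=I_A(\theta,t):=\iint\eta\,A(v,\theta\eta)\,\phi_t\big(v+(1-\theta)\eta\big)\,dv\,d\eta.$$
This integral converges absolutely for every $A\in\mathcal S_\gamma$. On the required curve,
$$I_A\Big(\frac1{1+t},t\Big)=(1+t)^2\iint yA(v,y)\,k_t(v,y)\,dv\,dy,\qquad k_t=\phi_t(v+ty).\tag{5.2}$$

Steps 1 and 2 provide two kinds of function for which (5.2) vanishes. Step 3 combines them to obtain the correct sign, Step 4 turns the result into a density, and Step 5 removes all other stationary points.

**Step 1: reflected functions.** Call an odd $A\in\mathcal S_\gamma$ *reflected* if $S=-e^{-vy}A$ is odd in $v$ and $vS\ge0$. Pairing $v$ with $-v$ gives
$$I_A(\theta,t)=-\iint\eta\,S(v,\theta\eta)\sinh(\eta v\Delta)\,\phi_t\big((1-\theta)\eta\big)e^{-v^2/(2t)}\,dv\,d\eta,\qquad\Delta=\frac{(1+t)\theta-1}t.\tag{5.3}$$
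In particular, (5.2) vanishes for reflected functions.

Let $\ell(r)=e^r/\cosh r=1+\tanh r$. If $s\in\mathcal S_\gamma$ is nonnegative and even in each variable, then $-v\ell(vy)s(v,y)$ is reflected.

**Step 2: a function that is undetected for $t\ge t_0$.** We construct an even function $N$ with $N/y\in\mathcal S_\gamma$, a positive even $\rho\in\mathcal S_\gamma$, and a disc $D$ about the origin of radius at most 1, such that:

- (N1) $\iint Nk_t\,dv\,dy=0$ for all $t\ge t_0$.
- (N2) $N=y^2\rho(y)$ on $D\cup\{0\le v\le y\}$.
- (N3) $N\ge0$ on $\{-y\le v\le0\}$, and also on $\{v\le0\le y\}$ outside a bounded set.

Direct differentiation shows that $(\partial_v\partial_y+v\partial_v+y\partial_y+1)k_t=0$ for every $t$. We therefore seek $N=Lw$, where
$$Lw=w_{vy}-vw_v-yw_y-w$$
is the adjoint operator. For $y>0$, put $z=-v/y$. If $w=u(z,y)/y$, then
$$Lw=\mathcal Du:=y^{-3}(zu_{zz}+2u_z-yu_{zy})-u_y.$$

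*An approximate solution of $\mathcal Du=0$.* Fix $\delta$ with $0<2\delta<\min(t_0,1)$. Since $\gamma<2$, we can choose $\alpha\in(1/2,1/\gamma)$. Since $\alpha+1/2>1$, there is a smooth $\chi$ that equals 1 on $[-1,\delta]$, vanishes outside $[-2,2\delta]$, and satisfies $|\chi^{(k)}|\le C^{k+1}k!^{\alpha+1/2}$ for all $k$ (Hörmander, 1983, Sections 1.3–1.4). Define
$$u_j(z)=\frac{(-1)^j}{2^jj!}\,\frac{d^{2j}}{dz^{2j}}\big(z^j\chi(z)\big),\qquad j\ge0.$$
Leibniz's rule gives $zu_j''+(2j+2)u_j'=-2(j+1)u_{j+1}$. Hence
$$\mathcal D(y^{-2j}u_j)=2jy^{-2j-1}u_j-2(j+1)y^{-2j-3}u_{j+1}.\tag{5.4}$$

On $|z|\le2$ we have $|(z^j)^{(k)}|\le3^jk!$, so $|(z^j\chi)^{(k)}|\le3^jC^{k+1}k!^{\alpha+1/2}$. Using $(2j+m)!\le2^{2j+m}4^jj!^2m!$, we obtain
$$|u_j^{(m)}|\le C_m(C_0j^{2\alpha})^j,$$
with $C_0\ge1$ independent of $m$.

Let $y_j=(eC_0)^{1/2}j^\alpha$. Take a smooth $\zeta$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$, and form the locally finite sum
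$$u_\infty(z,y)=\chi(z)+\sum_{j\ge1}\zeta(y/y_j)\,y^{-2j}u_j(z).$$
Each derivative of order $m$ of the $j$th term is at most $C_mj^me^{-j}$ in absolute value. So $u_\infty$ and all its derivatives are bounded. Also $u_\infty=1$ for $-1\le z\le\delta$, and $u_\infty=0$ for $z\notin[-2,2\delta]$.

For large $y$, let $j_*$ be the largest index with $2y_{j_*}<y$, so that $j_*\ge cy^{1/\alpha}$. By (5.4), the terms with $j<j_*$ contribute $-2j_*y^{-2j_*-1}u_{j_*}$ to $\mathcal Du_\infty$ near this value of $y$. Bounding this expression and the remaining terms separately shows that
$$\mathcal Du_\infty\text{ and each of its derivatives are }O\big(\exp(-cy^{1/\alpha})\big),\quad\text{where }1/\alpha>\gamma.\tag{5.5}$$

*A positive term that dominates the error.* Choose a smooth $R$ on $[0,\infty)$ with $R=1-y^3$ near zero, $R'<0$ on $(0,\infty)$, and $R=e^{-y^\gamma}$ for $y\ge1$. Put $\rho(y)=-R'(|y|)/y^2$.

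Choose also a smooth even $\psi$ that equals 1 on $[-2,2]$, is positive on $(-3,3)$, vanishes elsewhere, and equals $e^{-1/(3-z)}$ on $[11/4,3)$. For $y\ge1$,
$$\mathcal D(R\psi)=y^{-3}R\,\{z\psi''+(2+\gamma y^\gamma)\psi'+\gamma y^{\gamma+2}\psi\}.$$
On $[0,11/4]$ the last term dominates for large $y$. On $[11/4,3)$, put $a=(3-z)^{-2}$. Then $\psi'=-a\psi$ and $z\psi''\ge a^2\psi$, so the expression in braces is at least
$$\{\gamma y^{\gamma+2}-(2+\gamma y^\gamma)^2/4\}\,\psi.$$
Since $2\gamma<\gamma+2$, we get $\mathcal D(R\psi)\ge R\psi$ for $z\ge0$ and large $y$. Also $\psi=1$ on the support of $u_\infty$. Thus (5.5) shows that $u=R\psi-u_\infty$ satisfies
$$\mathcal Du\ge\tfrac12R\psi\qquad\text{for }z\ge0\text{ and all large }y.\tag{5.6}$$

*Extension to the plane.* Let $\kappa$ be a smooth, compactly supported radial function that equals 1 on the unit disc. Set
$$w_1=\kappa\,\frac{R(|y|)-1}{|y|}+(1-\kappa)\frac{u(z,|y|)}{|y|}.$$
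The second term is supported in $|v|\le3|y|$, away from the origin. Thus $w_1$ is even and equals $y^2$ times a smooth function.

On the unit disc and on $-1\le z\le\delta$, we have $w_1=(R(|y|)-1)/|y|$, and so $Lw_1=y^2\rho(y)$. Together with (5.6), this shows that $Lw_1\ge0$ on $\{-y\le v\le0\}$, except possibly on a compact set $\mathcal C$ on which $\delta\le z\le1$ and $y\ge1/\sqrt2$.

*Correction on $\mathcal C$.* Put $r=-v-\delta(y+1)/3$, which is positive on $\mathcal C$. Let $\Phi(r)=\exp(3r/\delta-1/r)$ for $r>0$, and $\Phi(r)=0$ otherwise. Then $\Phi'\ge0$ and $\Phi''\ge(3/\delta)^2\Phi$.

Define $w_2=\Phi(r)e^{-y^2}\psi(2z)$ for $y>0$, and extend it evenly. This function lies in $\mathcal S_\gamma$. It vanishes on the disc $D$ of radius $\delta/6$ and outside $0\le z\le3/2$. On $\{-y\le v\le0\}$,
$$Lw_2=e^{-y^2}\Big\{\frac\delta3\Phi''+\Big(2y+v+\frac{\delta y}3\Big)\Phi'+(2y^2-1)\Phi\Big\}.$$
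This is nonnegative, and it is positive on $\mathcal C$.

Now take $w=w_1+Cw_2$ with $C$ large, and put $N=Lw$. Then (N2) and the first part of (N3) hold. The second part follows from (5.6), because $Lw_2=O(e^{-y^2/2})$ is supported where $\psi(z)=1$.

Since $w$ is $y^2$ times a smooth function, $N/y$ is smooth. Outside a bounded set it is supported in $|v|\le3|y|$, so (5.5) gives $N/y\in\mathcal S_\gamma$.

Finally, $w$ differs from an element of $\mathcal S_\gamma$ by $(1-\kappa)u_\infty/|y|$. This function has bounded derivatives. On its support, $|v|\le2|y|$ and
$$|v+ty|=(t-z)|y|\ge(t_0-2\delta)|y|\qquad(t\ge t_0).$$
So $k_t$ and its derivatives have Gaussian decay there. Integration by parts is therefore valid for $t\ge t_0$, and it gives (N1).

**Step 3: the sign condition.** Let $\Omega=D\cup\{|v|\le|y|\}$. Define
$$s_*(v,y)=\exp\Big\{-c\langle(v,y)\rangle^\gamma-\frac1{v^2-\tau^2y^2}\Big\}\quad\text{for }|v|>\tau|y|,$$
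and $s_*=0$ otherwise. Outside $\Omega$, both $|v|$ and $v^2-\tau^2y^2$ are bounded away from zero. We may thus fix $c$ so small that $|N/y|\le Cs_*$ outside $\Omega$. Put
$$s_0(y)=\frac{\rho(y)}{\tau\ell(\tau y^2)},\qquad s=s_0(y)\,\psi(v/\langle y\rangle)+C_*s_*,$$
$$A_0=-v\ell(vy)s_*,\qquad A_1=N/y-v\ell(vy)s.$$
Both $A_0$ and $A_1$ are odd and lie in $\mathcal S_\gamma$. The function $A_0$ is reflected, and $(v-\tau y)A_0\le0$.

We claim that, for large $C_*$, the function $A_1$ has exactly the sign of $\tau y-v$. By oddness it suffices to take $y\ge0$.

- *In $\Omega$, with $v\ge0$.* By (N2), $A_1=\tau y\ell(\tau y^2)s_0-v\ell(vy)s$. Here $s\ge s_0$, with equality for $v\le\tau y$, and $v\ell(vy)$ is strictly increasing in $v$. The sign is as claimed.
- *In $\Omega$, with $v<0$.* We have $N/y\ge0$ and $s>0$, so $A_1>0$.
- *Outside $\Omega$, with $v>0$.* Here $v\ell(vy)$ is bounded away from zero, so $A_1<0$ for large $C_*$.
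- *Outside $\Omega$, with $v<0$.* By (N3), $N/y\ge0$ except on a bounded set. On that set $|v|\ell(vy)s_*$ is bounded away from zero. So $A_1>0$ for large $C_*$.

On the line $v=\tau y$ we also have
$$(\partial_v+\partial_y)A_1=(1-\tau)\partial_vA_1=-(1-\tau)\{\ell(\tau y^2)+\tau y^2\ell'(\tau y^2)\}s_0<0,\tag{5.7}$$
while all derivatives of $A_0$ vanish there.

**Step 4: passing to a density.** Let $A$ be $A_0$ or $A_1$. The $y$-derivative of a density must integrate to zero for each $x$. We arrange this by adding a reflected function.

The function $d(x)=\int A(y-x,y)dy$ is odd and lies in $\mathcal S_\gamma$. Choose $\omega(x)=Ce^{-c\langle x\rangle^\gamma}$ to dominate both $\int|A(y-x,y)|dy$ and $\sup_y|\partial_y^k\{A(y-x,y)\}|$ for $k\le2$.

Let $\beta\ge0$ be smooth, supported in $[0,1]$, with integral 1. For a nonnegative $q\in\mathcal S_\gamma$, put
$$m(x,y)=q(x)\beta(y-2\theta_0\langle x\rangle),\qquad a(x,y)=-m(x,y)+e^{2y(y-x)}m(2y-x,y).$$
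Define $A^*$ by $A^*(y-x,y)=a(x,y)-a(-x,-y)$. On the support of $m$ we have $v>\tau y>0$, and the map $x\mapsto2y-x$ sends $v$ to $-v$. Hence $A^*$ is reflected and is supported in $\{|v|>\tau|y|\}$. In particular, $(v-\tau y)A^*\le0$.

We have $\int a(x,y)dy=-q(x)+\mathcal Tq(x)$, where
$$\mathcal Tq(x)=\frac12\int e^{(x'^2-x^2)/2}\,\beta\Big(\frac{x+x'}2-2\theta_0\langle x'\rangle\Big)q(x')\,dx'.$$
On the support of this kernel, $x\ge3\langle x'\rangle$, so the exponential factor is at most $e^{-4x^2/9}\le e^{-4}$. Thus $\mathcal T$ is a positive operator on $L^1$ of norm at most $e^{-4}$. It maps $L^1$ to smooth functions whose derivatives of every order are $O(e^{-x^2/3})$. Take
$$q=\sum_{k\ge0}\mathcal T^k(\omega+d/2).$$
Then $q=\omega+d/2+\mathcal Tq$, so $q\in\mathcal S_\gamma$ and $\omega/2\le q\le C\omega$. Moreover,
$$\int(A+A^*)(y-x,y)\,dy=d-(\omega+d/2)+(\omega-d/2)=0.$$

It follows that $\int_{-\infty}^y(A+A^*)(y'-x,y')dy'$ lies in $\mathcal S_\gamma$. It is nonnegative, because it increases from zero until $y=\theta_0x$ and then decreases to zero. Call this function $f_0$ or $f_1$, according as $A=A_0$ or $A=A_1$.

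Integrating downward from $y=+\infty$ shows that $f_i(x,y)\ge q(x)$ for $\theta_0x\le y\le2\theta_0\langle x\rangle$. This interval has length at least 1, so $\int f_i\,dy\ge\omega/2$. The second term of $a$ and its $y$-derivatives are $O(e^{-x^2/3})$. The choice of $\omega$ therefore gives
$$|\partial_y^kf_i(x,y)|\le C\omega(x)\le C\int f_i(x,y')\,dy',\qquad k\le3.\tag{5.8}$$

**Step 5: uniqueness of the stationary point.** Let $f$ be the density proportional to $f_0+\nu f_1$, where $\nu>0$. Steps 3 and 4 give C1, C2 and C4($\gamma$). Assertion 2 of the theorem follows from (5.7) and (5.8).

The derivative $\partial_yf$ is a multiple of $N/y$ plus reflected functions. By (5.2), (5.3) and (N1), the point $1/(1+t)$ is stationary for every $t\ge t_0$, whatever the value of $\nu$.

For $f_0$ alone, the derivative is reflected, and its function $S$ is positive on $\{v>\tau|y|\}$. By (5.3), the corresponding $Q_t'(\theta)$ has exactly the sign of $-\Delta$. The inequality $\sinh(r)/r\ge1$ and Fatou's lemma show that $Q_t''<0$ at the root.

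The $Y$-marginal of $f_0$ has derivative $-\int S(v,y)\sinh(vy)dv$. By the same argument, it satisfies the hypotheses of Lemma 2. Thus, for every $\epsilon$ in the compact interval $[0,t_0^{-1/2}]$, the function $P(\cdot,\epsilon)$ associated with $f_0$ has exactly one stationary point, with negative second derivative.

By Lemma 2, the functions $P$ for both $f_0$ and $f_1$ have negative radial derivative outside a fixed interval. Inside that interval, stability applies once $\nu$ is small. Hence, for every $t\ge t_0$, the criterion of $f$ has exactly one stationary point, with negative second derivative. This point must be $1/(1+t)$. By Lemma 1(c) a global maximizer exists, so it is this point. This proves assertion 1 and C3. ∎

### The proof of Theorem 4

For $\gamma\ge2$, apply Theorem 2. For $\gamma<2$ and $p=1$, compare the model of Theorem 3 with the normal model.

For $p>1$, we may take $\Sigma_u=I$. Append to each of those two models $p-1$ independent standard normal predictors with zero coefficients. The criterion at $(\theta,\theta')$ becomes
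$$H\big(\theta,\ t\theta^2+(1+t)|\theta'|^2\big),$$
where $H(\theta,s)=E\phi_s(Y-\theta X)$ refers to the scalar model. A stationary point with $\theta'\ne0$ would require $H_s=H_\theta=0$. However, integration by parts and C2 give
$$2sH_s+(\theta-\theta_0)H_\theta=\iint(y-\theta_0x)\,\partial_yf(x,y)\,\phi_s(y-\theta x)\,dx\,dy<0,$$
where $\theta_0$ is the slope of the model in question. So, for every $\lambda\ge0$, both enlarged models have the single stationary point $(\theta(\lambda),0)$, with $\theta(\lambda)$ given by (2.4). Their coefficients differ. ∎
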